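# Generalized multiple depot traveling salesmen problem: an integrality gap beyond $\log^2 n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-cut algorithms for the generalized multiple depot traveling salesmen problem (GMDTSP) take their lower bounds from a linear relaxation built on generalized sub-tour elimination constraints. For metric instances with $n$ targets, known results place its integrality gap between $\log^{2-o(1)}n$ and $O(\log^3 n)$. We show that the gap is $\Omega(\log^{5/2}n/(\log\log n)^{3/2})$ on an infinite family of instances, for any number of depots. The bound survives the path elimination, comb and T-comb inequalities of Sundar and Rathinam. It also survives every valid inequality that relies on at most $n^{1/19}$ cluster requirements. The same lower bound holds for the standard relaxation of the undirected group Steiner tree problem.

## 1. Introduction

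An instance of the GMDTSP has a set $D=\{d_1,\dots,d_k\}$ of depots and a set $T$ of $n$ targets, partitioned into clusters. A solution is a collection of disjoint cycles, each through its own depot, that together meet every cluster. The goal is a solution of minimum cost, denoted by $\mathrm{opt}$. We call an instance *metric* if its costs are symmetric, non-negative and satisfy the triangle inequality.

Sundar and Rathinam (2015) formulated the problem as an integer program and lifted several families of facets to its polytope. They observed root bounds close to the optimum on benchmark instances. We ask how far such a bound can be from the optimum, and whether further families of cuts can close the distance.

Let $\mathrm{lp}_q$ be the value of their relaxation after adding every inequality that is valid when only some $q$ of the clusters have to be visited. Sec. 2 gives the exact definition.

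**Theorem 1.1.** *There is an absolute constant $c_0>0$ with the following property. For every $k\ge1$ and infinitely many $n$, some metric GMDTSP instance with $k$ depots and $n$ targets has $\mathrm{opt}>0$ and*
$$\mathrm{opt}\ \ge\ c_0\,\frac{(\log n)^{5/2}}{(\log\log n)^{3/2}}\ \mathrm{lp}_q\qquad\text{for all }1\le q\le n^{1/19}.$$

The group Steiner tree problem asks for a cheapest tree joining a root to some vertex of each given group. Its standard relaxation requires capacity at least one on every cut that separates the root from a whole group.

**Theorem 1.2.** *For infinitely many $n$, this relaxation has integrality gap $\Omega((\log n)^{5/2}/(\log\log n)^{3/2})$ on an undirected graph with $n$ vertices and pairwise disjoint groups.*

### 1.1 Related work:

Fischetti, Salazar González and Toth (1995, 1997) studied the polytope for one depot. Benavent and Martínez (2013) studied it for several depots and singleton clusters. With singleton clusters and many depots, the gap of the sub-tour relaxation approaches 2 (Deppert, Kaul and Mnich, 2023).

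For general clusters, contracting the depots and doubling a tree relate the metric GMDTSP to group Steiner tree within a factor of 2. The rounding of Garg, Konjevod and Ravi (2000) loses $O(\log^2 n)$ on trees. With the tree embedding of Fakcharoenphol, Rao and Talwar (2004), it bounds the gap by $O(\log^3 n)$ in every metric.

In terms of $n$, the best earlier lower bound that we know is $\Omega(\log^2n/(\log\log n)^2)$, due to Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang (2007). Their instances are trees, on which the gap cannot exceed $O(\log^2 n)$. Halperin and Krauthgamer (2003) proved a corresponding conditional hardness of approximation with exponent $2-\varepsilon$.

Recent preprints [A, B, C] improve on the algorithms based on tree embeddings. In particular, [C, Corollary 9] gives ratio $O(\log^2 m)$ for a rooted tour through $m$ groups. One might therefore expect the third logarithm in the bound on the gap to be entirely an artifact of the embedding. Theorems 1.1 and 1.2 show that it is not.

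We borrow three ideas:

- Clusters generated by a random branching process, and the union bound over solutions, come from Halperin et al. (2007).
- Lemma 3.2 is a form of the resistance bound for percolation on trees (Lyons, 1992).
- Lemma 3.3 uses the principle that the bending of a curve is square-summable over scales, familiar from Jones (1990).

Our construction places $h$ counters over one planar grid. Each counter advances when a walk bends at that counter's own scale. A fractional solution buys the grid once and uses it for all the counters. For a single walk, orthogonality limits the total bending over the $h$ scales to $O(\sqrt h)$ times its length. This yields the additional factor $\sqrt h$.

Sec. 2 states the relaxation. Sec. 3 constructs the graph and analyzes one random cluster. Sec. 4 builds the instances and the fractional point.

## 2. Problem formulation

The variable $x_e$ counts the uses of edge $e$, and $y_i$ indicates a visit to target $i$. We write $\delta(S)$ for the edges leaving $S$, and $x(A:B)$ for the total value on edges between $A$ and $B$. For non-empty $S\subseteq T$, put
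$$\eta(S)=\begin{cases}1&\text{if $S$ contains a cluster,}\\ \max_{i\in S}y_i&\text{otherwise.}\end{cases}$$
A constraint involving a maximum stands for one linear inequality for each choice of $i$.

Apart from variable bounds, the degree, assignment, sub-tour and path constraints of Sundar and Rathinam (2015) are
$$x(\delta(i))=2y_i\quad(i\in T),\qquad \sum_{i\in C}y_i\ge1\quad(C\text{ a cluster}),\tag{1}$$
$$x(\delta(S))\ge2\eta(S),\tag{2}$$
$$x(D':\{j\})+3x_{jl}+x(\{l\}:D\setminus D')\le2(y_j+y_l),\tag{3}$$
$$x(\delta(S\cup\{j,l\}))\ge x(D':\{j\})+x(\{l\}:D\setminus D')+\eta(S).\tag{4}$$
Here $D'\subset D$, the targets $j$ and $l$ are distinct, and in (4) they lie outside $S$.

### 2.1 Additional valid inequalities:

Their lifted T-comb has a handle $H\subset T$, disjoint teeth $\{\bar d_i,v_i\}$ with $\bar d_i\in D$ and $v_i\in H$, and a target $a\in H$ outside the teeth. By the degree equations, its inequality is
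$$x(\delta(H))+2\sum_i y_{v_i}\ \ge\ 2\sum_i x_{\bar d_iv_i}+2y_a.\tag{5}$$

Their lifted comb has a handle $H\subseteq T$ and an odd number, at least three, of disjoint teeth $\mathcal T_i\subseteq T$. Each tooth meets both $H$ and its complement. The inequality is
$$x(\delta(H))+\sum_i x(\delta(\mathcal T_i))\ \ge\ 1+\sum_i\big(2\eta(\mathcal T_i\cap H)+2\eta(\mathcal T_i\setminus H)-1\big).\tag{6}$$

For a set $J$ of clusters, let $P_J$ be the convex hull of the solutions when only the clusters in $J$ must be visited. Define
$$\mathrm{lp}_q=\min\Big\{\sum_e c_ex_e:\ (x,y)\text{ satisfies (1)–(6) and lies in $P_J$ whenever }|J|\le q\Big\}.$$
Our proof also applies if a depot may carry several cycles, or if paths between depots are permitted.

## 3. A graph with one random cluster

### 3.1 Construction:

Fix an even integer $h\ge2$ and set
$$r=2h^2,\qquad M=2hr,\qquad u_j=r^{h-j}\ \ (0\le j\le h),\qquad \lambda_j=hu_j\ \ (1\le j\le h).$$
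Note that $2\lambda_j$ divides $u_{j-1}$.

Let $B=\{0,\dots,u_0-1\}^2$ be the square grid. For $p\in\mathbb R^2$, let $(s_j(p),t_j(p))$ be $(p_1,p_2)$ when $j$ is odd and $(p_2,p_1)$ when $j$ is even. Level $j$ divides the grid into strips with alternating signs
$$\chi_j(p)=(-1)^{\lfloor s_j(p)/\lambda_j\rfloor}.$$
For adjacent $p,p'\in B$, define
$$\phi_j(p,p')=\chi_j(p)\big(\lfloor t_j(p')/u_j\rfloor-\lfloor t_j(p)/u_j\rfloor\big).$$
If this is non-zero, then $s_j(p)=s_j(p')$. Hence $\phi_j(p',p)=-\phi_j(p,p')$. A step with $\chi_j(p)\ne\chi_j(p')$ is called a *$j$-wall*.

The graph $G$ has a root $o$ and the vertices
$$(p,z,b)\in B\times\mathbb Z_M^h\times\{0,1\}^h.$$
The number of non-root vertices is $N=u_0^2(2M)^h=(32h^7)^h$. There are three kinds of edges.

1. A *grid edge* joins $(p,z,b)$ to $(p',z+\phi(p,p'),b)$ for adjacent $p,p'$. Its length is $1+\sum u_j$, where the sum is over those $j$ for which the step is a $j$-wall.
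2. A *$j$-flip* changes only the bit $b_j$ and has length $u_j$.
3. A *root edge* of length $u_0$ joins $o$ to each other vertex.

**Lemma 3.1.** *For each level $j$ and each vertex $(p,z,b)$ there is a walk of grid edges, called its $j$-loop, with the following properties.*

1. *Its net effect is to add $2h$ to $z_j$ and change nothing else.*
2. *The values $z_1,\dots,z_{j-1}$ are constant along it.*
3. *All the $j$-loops together use any one grid edge at most $4\lambda_j$ times.*

**Proof.** Tile $B$ by aligned blocks of $2\lambda_j\times2\lambda_j$ points. There is a unique axis-parallel square of side $\lambda_j$ that has $p$ as a corner and lies in the tile of $p$. Walk around this square.

For $i<j$, the number $2\lambda_j$ divides $u_i$. Thus $\lfloor t_i/u_i\rfloor$ is constant on the tile, and $z_i$ never changes.

For $i\ge j$, only the two sides in direction $t_i$ affect $z_i$. They cover the same range of $t_i$ in opposite directions and are $\lambda_j$ apart. If $i>j$, then $2\lambda_i$ divides $\lambda_j$, so the sides have the same sign $\chi_i$ and cancel. If $i=j$, their signs are opposite and together they contribute $\pm2h$. Choose the orientation that gives $+2h$.

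An edge of $B$ lies on at most $\lambda_j$ of these squares, and each square has four corners. Given the square and its starting corner, exactly one starting vertex of $G$ leads through a prescribed edge above that edge of $B$. This proves the third property. ∎

We now define a random vertex set $\Gamma$. Take a complete binary tree of depth $h$. Each internal node $v$ draws a uniform bit $\beta_v$. Each node $v$ of positive depth draws a uniform cyclic interval $I_v\subset\mathbb Z_M$ of $2h$ residues. All these choices are independent.

Every node has a *cell*. The cell of the top node consists of all non-root vertices of $G$. If $v$ has depth $j$ and parent $v'$, its cell is
$$Q_v=\{(p,z,b)\in Q_{v'}:\ z_j\in I_v,\ b_j=\beta_{v'}\}.$$
Thus $|Q_v|=N(2r)^{-j}$. The set $\Gamma$ is the union of the leaf cells.

### 3.2 Fractional routing:

Define capacities, independent of the random choices, by
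$$x^\circ_e=\begin{cases}1/N&\text{on root edges,}\\ 3r^j/N&\text{on $j$-flips,}\\ 8hu_0/N&\text{on grid edges.}\end{cases}$$
They all lie in $[1/N,1]$.

**Proposition 3.1.** *The vector $x^\circ$ costs at most $26hu_0$. It supports a flow from $o$ to $\Gamma$ of a value $f\in[0,1]$ with $\mathbb E f\ge1/2$.*

**Proof.** There are at most $2N$ grid edges, of which at most $N/\lambda_j$ are $j$-walls. Their total length is at most $2N+\sum_jNu_j/\lambda_j=3N$. There are $N/2$ flips at each level, and $r^ju_j=u_0$. The cost is therefore at most
$$24hu_0+\tfrac32hu_0+u_0\le26hu_0.$$

Call the top node *good*. Call any other node good if its parent is good and its interval is disjoint from that of its sibling. Good nodes have disjoint cells unless one is an ancestor of the other. Let $f$ be the fraction of leaves that are good. Two intervals meet with probability less than $4h/M=1/h^2$, so $\mathbb Ef\ge1-1/h\ge1/2$.

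Fix all the bits and intervals. Choose a uniform branch $v_0,\dots,v_h$ of the binary tree, and take a root edge to a uniform vertex $w_0$. For $j=1,\dots,h$, write $\beta=\beta_{v_{j-1}}$ and perform the following *stage*, starting from $w_{j-1}\in Q_{v_{j-1}}$.

1. Set $b_j$ to $1-\beta$, using a flip if needed.
2. Follow fewer than $r$ consecutive $j$-loops, until $z_j\in I_{v_j}$.
3. Flip $b_j$ to $\beta$, and call the resulting vertex $w_j$.

The second step is possible because $I_{v_j}$ contains exactly one member of each residue class modulo $2h$. The map from $w_{j-1}$ to $w_j$ is $2r$-to-one onto $Q_{v_j}$. Hence $w_j$ is uniform on that cell.

Keep only the walks whose leaf is good, weighted by their probabilities. They form a flow of value $f$ to $\Gamma$. It remains to bound its loads. A given pair $(v_j,w_{j-1})$ has probability
$$2^{-j}(2r)^{j-1}/N=r^{j-1}/(2N).$$

A root edge has load at most $1/N$.

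Stage $j$ stays inside $Q_{v_{j-1}}$, so at most two good nodes $v_j$ use a given $j$-flip. For each such node, the flip is the first move for at most one start and the last move for at most $2r$ starts. Its load is at most
$$2(2r+1)\,r^{j-1}/(2N)\le3r^j/N.$$

The grid edges of stage $j$ lie inside the set
$$Q_{v_{j-1}}\cap\{b_j\ne\beta_{v_{j-1}}\}.$$
These sets are pairwise disjoint over all good internal nodes, of all depths. Indeed, unrelated good nodes have disjoint cells, and the cells of all proper descendants of $v_{j-1}$ have $b_j=\beta_{v_{j-1}}$.

A grid edge is therefore used at only one level $j$, and by at most two nodes $v_j$. For each such node, a given $j$-loop is used by at most $2r$ starts, once each. By Lemma 3.1, the load is at most
$$2\cdot2r\cdot4\lambda_j\cdot r^{j-1}/(2N)=8hu_0/N.\qquad∎$$

### 3.3 Integral routing:

**Proposition 3.2.** *A fixed closed walk from $o$ of length $\ell$ meets $\Gamma$ with probability at most*
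$$\frac{320\,\ell}{h^{5/2}u_0}.$$

We need two lemmas. The first bounds the probability of meeting $\Gamma$ in terms of the number of cells that are met.

**Lemma 3.2.** *Let $X,X_1,\dots,X_h$ be fixed sets of non-root vertices with $X\subseteq X_{2i-1}\cup X_{2i}$ for $i=1,\dots,h/2$. Let $\nu_j$ be the expected number of nodes of depth $j$ whose cells meet $X_j$. Then*
$$\Pr[\Gamma\cap X\ne\emptyset]\le\frac{16}{h^2}\sum_{j=1}^h\nu_j.$$

**Proof.** Mark a node of depth $j\ge1$ if its cell meets $X_j$. Put
$$\kappa(v)=\max\{0,\ h/2-\#\text{ marked proper ancestors of }v\}.$$
The *history* of $v$ consists of the choices that define the cells on the branch down to $v$. It determines $\kappa(v)$ and whether $v$ is marked. Let $\pi(v)$ be the probability, given this history, that some leaf cell at or below $v$ meets $X$.

Suppose $v$ is internal. Let $A$ be the conditional expectation of the sum of $\pi$ over its two children. Given also $\beta_v$, the two subtrees succeed independently with a common probability $a$. By Jensen's inequality,
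$$\pi(v)=\mathbb E[2a-a^2]\le A-A^2/4.$$
For every $\kappa\ge1$,
$$\kappa^2(A-A^2/4)-(\kappa-1)^2A=(2\kappa-1)A-\kappa^2A^2/4\le\frac{(2\kappa-1)^2}{\kappa^2}\le4.$$
Use this bound when $v$ is marked and $\kappa(v)\ge1$, and use $\pi(v)\le A$ otherwise. In both cases,
$$\kappa(v)^2\pi(v)\le\mathbb E\Big[\sum_{w\text{ child of }v}\kappa(w)^2\pi(w)\ \Big|\ \text{history of }v\Big]+4\cdot\mathbf 1[v\text{ marked}].$$

Now suppose $v$ is a leaf whose cell meets $X$. Its branch has a marked node in each pair of depths $\{2i-1,2i\}$. So either $\kappa(v)=0$, or $\kappa(v)=1$ and $v$ is marked. Every leaf therefore satisfies $\kappa(v)^2\pi(v)\le\mathbf 1[v\text{ marked}]$.

Taking expectations and summing over the tree gives $(h/2)^2\Pr[\Gamma\cap X\neq\emptyset]\le4\sum_j\nu_j$. ∎

Fix a non-trivial closed walk from $o$, of length $\ell\ge2u_0$. Traverse it at unit speed, so that vertices are visited at integer times. Let $L\le2\ell$ be the least multiple of $u_0$ that is at least $\ell$. A *$j$-block* is a set of times $\{au_j,\dots,(a+1)u_j-1\}$ contained in $[0,L)$, where $a$ is an integer.

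For a $(j-1)$-block $K$, let $X(K)$ be the set of non-root vertices visited at times in $K$. The part of the walk between the first and last of these visits has length less than $u_{j-1}$. It contains no root edge, and no $i$-flip or $i$-wall with $i<j$. Along it, $\chi_i$ is constant and $t_i$ varies by less than $u_i$ for each $i<j$. Consequently,
$$\text{for $i<j$, the bit $b_i$ is constant on $X(K)$, and $z_i$ takes at most two consecutive values.}\tag{7}$$

Follow $z_j$ along this part of the walk without reducing modulo $M$. Let $\omega(K)$ be the difference between its largest and smallest values. Put $\omega(K)=0$ if $X(K)$ is empty.

A straight walk in direction $t_j$ advances counter $j$ at full speed. This is why the strip directions alternate: no direction is favorable for two consecutive levels. The next lemma selects the unfavorable level locally.

**Lemma 3.3.** *For each $i=1,\dots,h/2$ one can select pairs $(j,K)$, with $j\in\{2i-1,2i\}$ and $K$ a $(j-1)$-block, whose blocks partition the times in $[0,L)$. The selection can be made so that, summing over all $i$ and all selected pairs,*
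$$\sum_{(j,K)}u_j\big(2h+\omega(K)\big)\le10\sqrt h\,\ell.$$

**Proof.** *Orthogonality.* Put $g(\tau)=p'-p$ if the walk starts a grid edge from $p$ to $p'$ at time $\tau$. Put $g(\tau)=0$ at all other integer times in $[0,L)$. Let $g_j$ be the function obtained by averaging $g$ over each $j$-block, and set
$$e_i(\tau)=\|g_{2i}(\tau)-g_{2i-2}(\tau)\|_1.$$
Averaging over nested partitions gives nested orthogonal projections. Hence
$$\sum_i\sum_\tau\|g_{2i}(\tau)-g_{2i-2}(\tau)\|_2^2\le\sum_\tau\|g(\tau)\|_2^2\le L.$$
By Cauchy–Schwarz,
$$\sum_i\sum_\tau e_i(\tau)\le\sqrt2\,\sqrt{hL/2}\,\sqrt L=\sqrt h\,L.\tag{8}$$

*Selection.* Consider a $(2i-2)$-block on which $g$ has mean $\bar g$. Choose $j\in\{2i-1,2i\}$ with $|t_j(\bar g)|\le|s_j(\bar g)|$. Select $(j,K)$ for every $(j-1)$-block $K$ inside this block.

Write $t_j(\bar g)=\alpha s_j(\bar g)$ with $|\alpha|\le1$. The linear form $\xi=t_j-\alpha s_j$ then satisfies $\xi(\bar g)=0$ and $|\xi(v)|\le\|v\|_1$.

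*One block.* Fix a selected pair $(j,K)$. Let $w$ be the number of $j$-wall traversals that start in $K$. Take two visits to non-root vertices, at times $\tau_1<\tau_2$ in $K$. Let $\Delta$ be the unreduced change of $z_j$ between them.

For $\tau_1\le\tau<\tau_2$, let $\chi(\tau)$ be the value of $\chi_j$ at the last vertex visited at or before time $\tau$. The sums in (9)–(11) run over these times unless stated otherwise.

The $j$-walls cut this part of the walk into at most $w+1$ stretches, with $\chi$ constant on each. On one stretch, the changes of $t_j$ and of $u_j\lfloor t_j/u_j\rfloor$ differ by less than $u_j$. Therefore
$$\Big|u_j\Delta-\sum\chi(\tau)\,t_j(g(\tau))\Big|\le(w+1)u_j.\tag{9}$$

Next, the function $F(a)=\sum_{0\le a'<a}(-1)^{\lfloor a'/\lambda_j\rfloor}$ takes values in $[0,\lambda_j]$. The term $\chi(\tau)s_j(g(\tau))$ equals the change of $F(s_j)$ along the step, except at a $j$-wall, where the two differ by at most 2. Telescoping gives
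$$\Big|\sum\chi(\tau)\,s_j(g(\tau))\Big|\le\lambda_j+2w.\tag{10}$$

Finally, divide $[\tau_1,\tau_2)$ according to the $j$-blocks. At most two blocks are incomplete, and $\chi$ is non-constant on at most $w$ complete blocks. Each of these contributes at most $u_j$ to $|\sum\chi(\tau)\xi(g(\tau))|$.

Any remaining block $K'$ has constant $\chi$ and is a union of $2i$-blocks. Its contribution has absolute value
$$\Big|\sum_{\tau\in K'}\xi\big(g_{2i}(\tau)-\bar g\big)\Big|\le\sum_{\tau\in K'}e_i(\tau).$$
Hence
$$\Big|\sum\chi(\tau)\,\xi(g(\tau))\Big|\le(w+2)u_j+\sum_{\tau\in K}e_i(\tau).\tag{11}$$

We have $t_j=\xi+\alpha s_j$, $\lambda_j=hu_j$ and $u_j\ge1$. So (9)–(11) imply
$$u_j\big(2h+\omega(K)\big)\le(3h+3)u_j+4wu_j+\sum_{\tau\in K}e_i(\tau).$$

*Summation.* Since $|K|=2h^2u_j$, the first term is at most $3|K|/h$. These terms total at most $3L/2$. Each $j$-wall contributes its own summand $u_j$ to the length of an edge, so the second terms total at most $4\ell$. The third terms total at most $\sqrt hL$ by (8). The whole sum is at most
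$$(11/2+\sqrt h)L\le5\sqrt h\,L\le10\sqrt h\,\ell.\qquad∎$$

**Proof of Proposition 3.2.** The claim is clear for the trivial walk. Otherwise, let $X$ be the set of non-root vertices on the walk. Let $X_j$ be the union of $X(K)$ over the selected pairs $(j,K)$. These sets satisfy the hypothesis of Lemma 3.2.

By (7), the expected number of nodes of depth $j$ whose cells meet $X(K)$ is at most
$$2^j\Big(\frac{2h+1}{2M}\Big)^{j-1}\frac{2h+\omega(K)}M\ \le\ \frac{2u_j\big(2h+\omega(K)\big)}{hu_0}.$$
Here we used $(1+1/(2h))^h<2$. Lemma 3.3 now gives $\sum_j\nu_j\le20\ell/(\sqrt h\,u_0)$, and Lemma 3.2 finishes the proof. ∎

In summary, capacities of cost $O(hu_0)$ send a constant expected flow to $\Gamma$. A closed walk of the same cost meets $\Gamma$ with probability only $O(h^{-3/2})$.

## 4. Polyhedral analysis

From now on, $h$ is sufficiently large.

### 4.1 Choice of the clusters:

Take $N^3$ copies of $G$ and identify their roots. The resulting graph has $N^4$ non-root vertices. Put $x^*=16x^\circ/N^2$ on each copy. By Proposition 3.1,
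$$\operatorname{cost}(x^*)\le416\,Nhu_0.\tag{12}$$
Set
$$\ell_0=Nh^{5/2}u_0\ln N/320.$$

**Proposition 4.1.** *There are $m=N^5$ vertex sets $\Gamma_1,\dots,\Gamma_m$ with the following properties.*

1. *Every closed walk from $o$ that meets all of them has length greater than $\ell_0$.*
2. *For every $J\subseteq\{1,\dots,m\}$ with $|J|\le N$, there are random simple paths from $o$ to $\Gamma_a$, one for each $a\in J$, whose total expected use of each edge $e$ is at most $x^*_e$.*

**Proof.** Choose the sets independently. To form $\Gamma_a$, activate each copy independently with probability $1/(2N)$. Draw an independent set $\Gamma$ in each active copy, and take the union.

For the first property, fix a closed walk from $o$ of length at most $\ell_0$. Its excursions into copy $i$ form a closed walk. Let $\pi_i$ be the probability that this walk meets a random $\Gamma$ in that copy. Proposition 3.2 gives $\sum_i\pi_i\le N\ln N$. The whole walk therefore misses $\Gamma_a$ with probability
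$$\prod_i\Big(1-\frac{\pi_i}{2N}\Big)\ge\exp\Big(-\sum_i\pi_i/N\Big)\ge\frac1N.$$
It meets all $m$ sets with probability at most $e^{-N^4}$. This event depends only on the vertex set of the walk, and there are at most $2^{N^4}$ such sets. The first property thus fails with probability $o(1)$.

For the second property, it suffices to treat $|J|=N$. Fix $a\in J$. Call a copy *private* if it is active for $a$ and for no other member of $J$. Let $Y$ be the sum, over the private copies, of the flow values from Proposition 3.1.

Then $Y$ is a sum of $N^3$ independent variables in $[0,1]$. Each has mean at least $\frac1{2N}\cdot\frac12\cdot\frac12$. The Chernoff bound gives
$$\Pr[Y<N^2/16]\le e^{-N^2/64}.$$
There are at most $m^N=e^{5N\ln N}$ pairs $(a,J)$. With probability $1-o(1)$, all of them have $Y\ge N^2/16$.

Divide the flows in the private copies by $Y$ and erase cycles from their walks. This gives a distribution on simple paths to $\Gamma_a$ with loads at most $x^*$. Distinct members of $J$ use distinct copies, so the second property follows. ∎

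Fix such sets. For each $a$ and each $v\in\Gamma_a$, attach a new vertex to $v$ by an edge of length zero, and give this edge the value $x^*_e=1$. Let $U_a$ be the set of new vertices created for $a$. Let $U_0$ consist of all the old vertices, including $o$. Call the resulting graph $G^*$.

The sets $U_0,\dots,U_m$ partition the vertices of $G^*$, and Proposition 4.1 holds with $U_a$ in place of $\Gamma_a$. The graph has between $N^4$ and $2N^9$ vertices and maximum degree at most $2N^5$. Also,
$$16/N^3\le x^*_e\le1\qquad\text{for every edge }e.$$

**Proof of Theorem 1.2.** Use the root $o$ and the groups $U_1,\dots,U_m$. The vector $x^*$ is feasible, by Proposition 4.1 with $|J|=1$. Doubling a feasible tree gives a closed walk, so every such tree costs more than $\ell_0/2$. By (12), the gap is $\Omega(h^{3/2}\log N)$.

Since $\log N=\Theta(h\log h)$ and $\log n=\Theta(\log N)$, we have $h=\Theta(\log n/\log\log n)$. This gives the stated bound. ∎

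### 4.2 The fractional point:

For each vertex of $G^*$, create $Z=N^9$ targets located at that vertex. Let cluster $C_a$ consist of the targets located in $U_a$, for $a=0,\dots,m$. Locate all $k$ depots at $o$, and let the costs be the shortest-path distances in $G^*$. This is a metric instance with
$$N^9\le n\le2N^{18}\le N^{19}.$$
Every solution yields a closed walk from $o$ of the same length that meets all the sets $\Gamma_a$. Hence
$$\mathrm{opt}>\ell_0.\tag{13}$$

Define $x$ as follows.

- For each edge $vw$ of $G^*$, give the value $8x^*_{vw}/Z^2$ to every pair consisting of a target at $v$ and a target at $w$.
- Give the value $2/Z$ to the edge between $d_1$ and each target at $o$.
- Give all other edges the value zero.

Put $y_i=x(\delta(i))/2$. By (12),
$$\sum_ec_ex_e\le3328\,Nhu_0.\tag{14}$$

**Proposition 4.2.** *For any set $J$ of at most $N$ clusters, $(x,y)$ is a convex combination of simple cycles through $d_1$. Each of these cycles contains at least two targets, contains no other depot, and meets every cluster in $J$. Moreover, $y_i\le1/6$ for all $i$.*

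**Proof.** Our cycles will always meet $C_0$. We may therefore assume that $J$ is a non-empty set of clusters other than $C_0$.

Draw the paths of Proposition 4.1 in $G^*$ and double them. Let $\rho_e$ be $8x_e^*$ minus the expected multiplicity of $e$ in these doubled paths. Then $6x^*_e\le\rho_e\le8x^*_e$.

With probability $\varepsilon=16/N^3$, add a further multigraph. Its multiplicity on $e$ is obtained by rounding $\rho_e/\varepsilon$ at random to a neighboring even integer, preserving the mean. Since $6\le\rho_e/\varepsilon\le N^3/2$, this multigraph contains every edge of $G^*$.

In every outcome, the union is connected, contains $o$ and has even degrees. The multiplicity of $e$ has mean exactly $8x_e^*$, and it never exceeds $2N+N^3/2+2\le N^3$.

Take an Euler tour from $o$, counting its start and end as two visits. No vertex is visited more than $N^8+1$ times. Independently at each vertex, assign its visits to distinct targets located there, uniformly at random. Join the first and last targets to $d_1$.

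The result is a simple cycle of the required kind, and its expected incidence vector is $(x,y)$. Finally, $y_i\le(N^8+1)/Z\le1/6$. ∎

**Proposition 4.3.** *The point $(x,y)$ satisfies (1)–(6).*

**Proof.** Each linear constraint in (1)–(5) refers to at most one cluster requirement. By Proposition 4.2, it is enough to check it for a single cycle through $d_1$ that has at least two targets and meets that cluster.

Constraints (1) and (2) are immediate. In (3) and (4), the two depot terms sum to at most one, because only one of them involves $d_1$. Their sum is also at most $y_j+y_l$. This proves (3), both when $x_{jl}=1$ and when $x_{jl}=0$.

The right side of (4) is at most 2. If it is positive, the cycle meets $S\cup\{j,l\}$, so the left side is at least 2. Inequality (5) follows from $x(\delta(H))\ge2y_a$ and $x_{\bar d_iv_i}\le y_{v_i}$.

For the combs, we first prove the following claim about sets $S\subseteq T$:
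$$x(\delta(S))\ge4\quad\text{if $S$ contains a cluster and at most half of the targets at $o$.}\tag{15}$$
The cluster must be some $C_a$ with $a\ge1$. Let $\theta_v$ be the fraction of the targets at $v$ that belong to $S$. Form a random vertex set $R$ of $G^*$ by including each $v$ independently with probability $\theta_v$. Then
$$x(\delta(S))\ge\sum_{vw}8x^*_{vw}\big(\theta_v(1-\theta_w)+\theta_w(1-\theta_v)\big)=8\,\mathbb E\,x^*(\delta(R)).$$
The set $R$ always contains $U_a$, and it avoids $o$ with probability at least $1/2$. In that event, $x^*(\delta(R))\ge1$. This proves (15).

For a tooth $\mathcal T_i$, put
$$\sigma_i=x(\delta(\mathcal T_i))+1-2\eta(\mathcal T_i\cap H)-2\eta(\mathcal T_i\setminus H).$$
Inequality (6) says that $x(\delta(H))+\sum_i\sigma_i\ge1$. We use (2), (15) and the bound $1/6$ on $y$, and distinguish three cases.

- If neither part of the tooth contains a cluster, then $\sigma_i\ge1/3$.
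- If exactly one part contains a cluster, then $\sigma_i\ge2/3$.
- If both parts contain a cluster, then $\sigma_i\ge1$ unless the tooth contains more than half of the targets at $o$. In that exceptional case, $\sigma_i\ge-1$.

If no tooth is exceptional, then $\sum_i\sigma_i\ge1$, because there are at least three teeth. Otherwise exactly one tooth is exceptional, because the teeth are disjoint. The handle then contains a cluster, so $x(\delta(H))\ge2$ and (6) again holds. ∎

**Proof of Theorem 1.1.** Since $n^{1/19}\le N$, Propositions 4.2 and 4.3 show that $(x,y)$ is feasible for the relaxation defining $\mathrm{lp}_q$. By (13) and (14),
$$\mathrm{opt}\ \ge\ \frac{h^{3/2}\ln N}{320\cdot3328}\ \mathrm{lp}_q.$$
As before, $\ln N=\Theta(\log n)$ and $h=\Theta(\log n/\log\log n)$. Letting $h$ range over the large even integers completes the proof. ∎

## 5. Conclusion

The standard relaxations of the metric GMDTSP and of group Steiner tree can underestimate the optimum by a factor $\log^{5/2-o(1)}n$. This is more than is possible on any tree metric. In particular, no rounding algorithm can guarantee $O(\log^2 n)$ times the value of either relaxation. For the GMDTSP, a family of cuts that restores such a guarantee must contain inequalities that rely on more than $n^{1/19}$ cluster requirements at once.

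The result is asymptotic and says nothing about instances of benchmark size. It also leaves the exact order of the gap open: the exponent of $\log n$ lies between $5/2$ and $3$.
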